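\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{A counting proof of the error bound for streaming bivariate empirical copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical copula of a bivariate data stream can be approximated by Gregory's copula summary, a nested collection of Greenwald--Khanna quantile summaries with accuracy parameter $\epsilon$. Its stated error bound is $5\epsilon$. This paper gives a short, self-contained proof that the error is at most $4\epsilon$. Each of the two quantile queries selects a set of points which fills an initial segment of the ranks, apart from at most $2\epsilon n$ omissions. The bound follows by intersecting the two sets.
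\end{abstract}

\end{frontmatter}

\section{Introduction}

When data arrives as a stream too long to be stored, its statistics have to be estimated from a small summary that is updated in one pass. For quantiles, the standard deterministic summary is that of \citet{GK01}. \citet{Gregory} nests these summaries, in a similar way to the range counting structure of \citet{Suri}, to estimate the empirical copula of a bivariate stream. The main theorem of that study bounds the error of the estimate by $5\epsilon$.

The original proof writes the copula as a conditional distribution function composed with a quantile function, and replaces the approximate ingredients one at a time. It needs three sub-theorems, which rest on the quantile guarantee of \citet{GK01}, the merging guarantee of \citet{GK04} and the inverse query bound of \citet{Lall}. The closest later work, \citet{GregoryJana}, follows the same route for a variant designed for tail dependence.

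This paper treats the two components symmetrically and counts the points in an intersection of two sets. The argument needs only the basic rank inequalities of a quantile summary, which are proved here by one short induction. No outside result is used, and the constant improves from $5$ to $4$. The argument also removes an assumption of the original proof that can fail, namely that the points selected by the first query are those with the smallest first components.

Two of the tools are borrowed. The set of elements \emph{covered} by a tuple comes from the space analysis of \citet{GK01}; see also \citet{Assadi}. Extending rank bounds to functions on the real line, so that merging becomes addition, is a device from the appendix of \citet{Chen}.

The next section expresses the empirical copula as a count. Sec.~\ref{sec:algorithm} describes the algorithm and Sec.~\ref{sec:error} proves the bound. The appendix matches this description to the original pseudocode, in which two misprinted indices have to be corrected for even the $5\epsilon$ bound to hold.

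\section{Empirical copulas}

Consider a stream of $n$ points $(x_k,y_k)\in\mathbb{R}^2$. As in \citet{Gregory}, the order statistics of each component are strictly increasing, so a point may be identified with either of its components. The rank of a number in a set is the count of elements less than or equal to it. For real $s\geq 0$, let $X_s$ be the set of points whose first component has rank at most $s$, and define $Y_s$ likewise for the second component. The empirical copula \citep{Deheuvels} at $(u_1,u_2)\in[0,1]^2$ is
\begin{equation}
\hat{C}(u_1,u_2)=\frac{1}{n}\,|X_{r_1}\cap Y_{r_2}|,
\qquad r_1=\lceil u_1n\rceil,\quad r_2=\lceil u_2n\rceil .
\label{eq:copula}
\end{equation}

\section{Copula summaries for streaming data}
\label{sec:algorithm}

This section recalls the data structure, its updates and its queries. The parameter $\epsilon>0$ is fixed throughout.

\subsection{Quantile summary}

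A quantile summary $Q$ of $m$ distinct numbers is a list of tuples $(z_i,g_i,\Delta_i)$, whose \emph{values} $z_1<\dots<z_L$ are some of those numbers. Write
$$
\rmin(z_i)=g_1+\dots+g_i,\qquad \rmax(z_i)=\rmin(z_i)+\Delta_i .
$$
By convention both quantities equal $0$ at $z_0=-\infty$ and $m+1$ at $z_{L+1}=\infty$. For real $t$ with $z_i\leq t<z_{i+1}$, let
$$
\ell_Q(t)=\rmin(z_i),\qquad h_Q(t)=\rmax(z_{i+1})-1 .
$$
Every summary is built from \emph{singletons} $\{(z,1,0)\}$ by two operations.

\paragraph{Merge}
The merge $M$ of summaries $Q$ and $Q'$ of disjoint sets keeps the values of both. For each value $z$ of $Q$ it adds $\ell_{Q'}(z)$ to $\rmin(z)$ and $h_{Q'}(z)$ to $\rmax(z)$, and symmetrically for the values of $Q'$. Then
\begin{equation}
\ell_M=\ell_Q+\ell_{Q'},\qquad h_M=h_Q+h_{Q'} .
\label{eq:add}
\end{equation}
Indeed, between consecutive values $a<b$ of $M$, the first identity is the rule for $\rmin(a)$ and the second is the rule for $\rmax(b)$. At an infinite endpoint the conventions give the same result. The numbers $g_i$ are the jumps of $\ell$, so merging leaves them unchanged. To \emph{insert} a number is to merge with its singleton.

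\paragraph{Combine}
Consecutive tuples $i,\dots,j$ may be replaced by the one tuple $(z_j,\,g_i+\dots+g_j,\,\Delta_j)$, provided that
\begin{equation}
g_i+\dots+g_j+\Delta_j\leq 2\epsilon m .
\label{eq:combine}
\end{equation}
The remaining values keep their $\rmin$ and $\rmax$.

\medskip
For the analysis, say that the tuple of a singleton \emph{covers} its own number, that merging does not change what a tuple covers, and that a combined tuple covers everything its parts did. The covered sets partition the $m$ numbers, and tuple $i$ covers exactly $g_i\geq1$ of them, none larger than $z_i$. Hence
\begin{equation}
\text{the first $i$ tuples cover exactly $\rmin(z_i)$ numbers, all at most $z_i$.}
\label{eq:cover}
\end{equation}
Every tuple also satisfies the usual rank bounds, proved in Theorem~\ref{thm:rank}:
\begin{equation}
\rmin(z_i)\leq\rank(z_i)\leq\rmax(z_i),\qquad g_i+\Delta_i-1\leq 2\epsilon m .
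\label{eq:rank}
\end{equation}
In particular, $0\leq\Delta_i\leq2\epsilon m$.

\subsection{Updating the copula summary}

The copula summary consists of a summary $S_{(1)}$ of the first components, with values $v_1<\dots<v_L$, and a subsummary $S_{(2)}^i$ attached to each of its tuples. When a point $(x,y)$ arrives, $x$ is inserted into $S_{(1)}$ and the singleton of $y$ is attached to the new tuple. When tuples of $S_{(1)}$ are combined, their subsummaries are merged, and tuples within the result may be combined in turn. Thus $S_{(2)}^i$ always summarises the second components of exactly the points covered by the $i$'th tuple of $S_{(1)}$. It will not matter which of the permitted combinations are made, or when.

\subsection{Querying the copula summary}

A \emph{quantile query} for rank $r$, on a summary of $n$ numbers, returns the last value if $r+\epsilon n\geq n$. Otherwise it finds the first value whose $\rmax$ exceeds $r+\epsilon n$ and returns the preceding one, $z_i$ (possibly $z_0$), so that
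\begin{equation}
\rmax(z_i)\leq r+\epsilon n<\rmax(z_{i+1}).
\label{eq:query}
\end{equation}
The copula summary is evaluated at $(u_1,u_2)$ in three steps.
\begin{enumerate}
\item Query $S_{(1)}$ for rank $r_1$, obtaining $v_E$.
\item Query the merge $P_2$ of all the subsummaries for rank $r_2$, obtaining $w$.
\item In the merge $P_1$ of $S_{(2)}^1,\dots,S_{(2)}^E$, find the last value $z\leq w$, taking $z=-\infty$ if there is none. With $\rmax$ computed in $P_1$, return
$$
\hat{C}_S(u_1,u_2)=\rmax(z)/n .
$$
\end{enumerate}

\section{Error analysis}
\label{sec:error}

The error bound is proved first, and the rank bounds (\ref{eq:rank}) are verified afterwards.

\begin{theorem}[Error bound]
\label{thm:main}
At every time $n\geq1$ and for all $(u_1,u_2)\in[0,1]^2$,
$$
\big|\hat{C}_S(u_1,u_2)-\hat{C}(u_1,u_2)\big|\leq4\epsilon .
$$
\end{theorem}

\begin{proof}
Let $A$ be the set of points covered by the tuples of $S_{(1)}$ with values at most $v_E$, and $B$ the set covered by the tuples of $P_2$ with values at most $w$. Put $X=X_{r_1+\epsilon n}$ and $Y=Y_{r_2+\epsilon n}$. Then
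\begin{equation}
A\subseteq X,\quad |X\setminus A|\leq2\epsilon n,
\qquad
B\subseteq Y,\quad |Y\setminus B|\leq2\epsilon n .
\label{eq:fill}
\end{equation}
Indeed, if $r_1+\epsilon n\geq n$, then $A$ and $X$ are both the whole stream. Otherwise (\ref{eq:cover})--(\ref{eq:query}) show that every point of $A$ has rank at most $\rmax(v_E)\leq r_1+\epsilon n$, and that
$$
|X|\leq\rmax(v_{E+1})-1=|A|+g_{E+1}+\Delta_{E+1}-1\leq|A|+2\epsilon n .
$$
The same argument, applied to $P_2$, deals with $B$ and $Y$. Now write
$$
n\hat{C}_S-n\hat{C}
=\underbrace{n\hat{C}_S-|A\cap B|}_{\text{(a)}}
+\underbrace{|X\cap Y|-n\hat{C}}_{\text{(b)}}
-\underbrace{\big(|X\cap Y|-|A\cap B|\big)}_{\text{(c)}} .
$$
\begin{itemize}
\item[(a)] The summary $P_1$ summarises $A$, and each of its tuples covers the same points as it does in $P_2$. Its tuples with values at most $w$ therefore cover exactly $A\cap B$. By (\ref{eq:cover}) this term is $\rmax(z)-\rmin(z)$, which lies in $[0,2\epsilon n]$ by (\ref{eq:rank}).
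\item[(b)] The sets $X$ and $Y$ extend $X_{r_1}$ and $Y_{r_2}$ by at most $\epsilon n$ points each. By (\ref{eq:copula}) this term lies in $[0,2\epsilon n]$.
\item[(c)] By (\ref{eq:fill}) this term lies in $[0,4\epsilon n]$.
\end{itemize}
Hence $\text{(a)}+\text{(b)}-\text{(c)}$ lies in $[-4\epsilon n,4\epsilon n]$.
\end{proof}

\begin{theorem}[Rank bounds]
\label{thm:rank}
Every quantile summary of $m$ numbers satisfies (\ref{eq:rank}).
\end{theorem}

\begin{proof}
The inequality $\rmin(z_i)\leq\rank(z_i)$ follows from (\ref{eq:cover}). Let $N(t)$ count the summarised numbers that are at most $t$. The other two inequalities follow, on taking $t$ just below $z_i$, from
$$
N(t)\leq h(t)\leq\ell(t)+2\epsilon m\qquad\text{for all }t\in\mathbb{R}.
$$
This holds for a singleton, where $N=h=\ell$. Merging preserves it, because $N$, $m$ and, by (\ref{eq:add}), $h$ and $\ell$ all add. Combining tuples $i,\dots,j$ affects only $z_{i-1}\leq t<z_j$. There the new $h$ equals the old value of $h$ just below $z_j$, which bounds $N(t)$ since $N$ is nondecreasing. On the same interval the new $h-\ell$ is $g_i+\dots+g_j+\Delta_j-1$, which is at most $2\epsilon m$ by (\ref{eq:combine}).
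\end{proof}

The quantile query enters only through (\ref{eq:fill}). Theorem~\ref{thm:main} therefore also holds for any other rule that returns a value with $r-\epsilon n\leq\rmin\leq\rmax\leq r+\epsilon n$, since these inequalities give (\ref{eq:fill}) directly.

\section{Conclusion}

This paper has bounded the error of the copula summary by $4\epsilon$, which implies the $5\epsilon$ bound in Theorem~1 of \citet{Gregory}. The saving comes from comparing the covered sets with the slightly enlarged segments $X$ and $Y$, after which every error term has a known sign. Covered sets appear only in the analysis, so the algorithm needs no extra time or memory. No claim is made that the constant $4$ is the best possible.

\appendix

\section{Agreement with the original algorithm}

This appendix compares Sec.~\ref{sec:algorithm} with the pseudocode of \citet{Gregory}. It is not used in the proofs above.

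\subsection{The insert, merge and combine operations}

The original combine operation uses the strict form of (\ref{eq:combine}) and leaves the first tuple alone, so its moves are among those allowed here. Each subsummary is required there to be $\epsilon$-approximate for its own data, so the count $m$ in (\ref{eq:combine}) is that of the summary being combined.

Under these operations the first value always has $\rmin=\rmax=1$ and the last has $\rmin=\rmax=m$. The boundary cases of the original merge formulae are therefore the conventions at $\pm\infty$ used here. Merging with the singleton of $x$ creates the tuple $(x,1,h(x)-\ell(x))$ and changes no other tuple. Its third entry is $g_{i+1}+\Delta_{i+1}-1$ when $x$ lies between values $z_i$ and $z_{i+1}$, and $0$ when $x$ is a new extreme. This is the original insert operation.

\subsection{The queries}

The original inverse query on $P_1$ returns $\rmax(z)/\hat{n}_1$, where $\hat{n}_1=|A|$, and the result is multiplied by $\hat{n}_1/n$. This is step (3) above. The original quantile query looks for the smallest $\rmax$ exceeding $r+\lfloor\epsilon n\rfloor$. This is the first one exceeding $r+\epsilon n$, since the $\rmax$ are integers and both operations keep them increasing along the list.

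Two printed indices need correcting. Both can be tested on the stream $(1,1),(2,2)$ with $\epsilon=0.01$.
\begin{enumerate}
\item Equation (8) of \citet{Gregory} defines $E$ with $\arg\min$ in place of $\arg\max$. Read literally it forces $E=1$, giving $\hat{C}_S(1,1)=1/2$ while $\hat{C}(1,1)=1$. The definition used here is the one in \citet[Sec.~3.4]{GregoryJana}.
\item Appendix A.3 of \citet{Gregory} returns the value whose $\rmax$ crosses the threshold, whereas the rule of \citet{GK01} that it invokes returns the preceding value. Read literally, with $E$ corrected, it breaks the quantile guarantee stated alongside it and gives $\hat{C}_S(1/2,1/2)=1$ while $\hat{C}(1/2,1/2)=1/2$.
\end{enumerate}

\subsection{The points selected by the first query}

The original proof treats $P_1$ as a summary of the $\hat{n}_1$ points with the smallest first components, that is, it takes $A=X_{|A|}$. To see that this can fail, let $\epsilon=1/4$ and let the first components arrive in the order $1,2,3,4,5,6,5.5$. At time $6$ the pairs $\{3,4\}$ and $\{5,6\}$ are combined, so at time $7$
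$$
S_{(1)}=\{(1,1,0),\,(2,1,0),\,(4,2,0),\,(5.5,1,1),\,(6,2,0)\}.
$$
The query for rank $5$ returns $5.5$. Thus $A=\{1,2,3,4,5.5\}$, whereas $X_5=\{1,2,3,4,5\}$. The relations (\ref{eq:fill}) allow for such omissions.

\end{document}
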